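# A Method of Gradients with Random or Prescribed Steps for the Characteristic Vectors of a Real Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

Let $\xi(x)$ be the gradient of the Rayleigh quotient of a real symmetric matrix, and let $M$ bound the spread of its roots. Hestenes and Karush proved that the iteration $\bar x=x-\alpha\xi(x)$ converges for constant $\alpha\in(0,2/M)$. Here the steps are drawn independently from any law on $(0,\infty)$ with $E\log(1+\alpha)<\infty$. If the linearized iteration contracts in the geometric mean, the true iteration converges with probability one to the lowest characteristic vector present in the initial vector. Under a second-moment condition this criterion is also necessary for geometric convergence, the rates are found exactly, and, when they are distinct, one sequence yields all the characteristic vectors present. We also characterize the rates that steps chosen in advance can guarantee when the relative gap $\gamma$ is unknown. For concave increasing exponents the criterion is a single integral inequality. An exponent of order $\sqrt\gamma/\log^2(1/\gamma)$ is attainable, even by deterministic steps, while one of order $\sqrt\gamma$ is not.

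## I. Introduction

For a real symmetric matrix $A$ and a vector $x\ne0$ put

$$\mu(x)=\frac{(Ax,x)}{(x,x)},\qquad \xi(x)=Ax-\mu(x)x,$$

and let $M\ge\lambda_{\max}-\lambda_{\min}$ be given. The method of gradients is the iteration

$$x^{i+1}=x^i-\alpha_i\,\xi(x^i),\qquad \alpha_i=\beta_i/M>0. \tag{1}$$

Let $\lambda_1<\dots<\lambda_n$ be the characteristic roots present in $x^0$, let $y_1,\dots,y_n$ be the corresponding vectors, and put $\gamma=(\lambda_2-\lambda_1)/M$. Hestenes and Karush¹ proved that $x^i$ tends to a multiple of $y_1$ if $\beta_i$ is a constant $\beta<2$. For $\beta<1$ they obtained every $y_j$ by orthogonalizing $x^i,Ax^i,A^2x^i,\dots$, with rates governed by the numbers $\delta_j=1-\alpha(\lambda_j-\lambda_1)$. The error falls roughly like $e^{-\beta\gamma i}$, which is slow when $\gamma$ is small.

We first replace the fixed step by a fixed law. Let the $\beta_i$ be independent copies of a positive random variable $\beta=M\alpha$ with $E\log(1+\beta)<\infty$, and put

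$$\delta_j=\exp E\log|1-\alpha(\lambda_j-\lambda_1)|. \tag{2}$$

If $\delta_2,\dots,\delta_n<1$, the method converges with probability one, however far $x^0$ is from $y_1$ (theorem 5.1). The steps may be unbounded, and $\mu(x^i)$ need not decrease. Under the second-moment condition (10) below, the criterion is necessary for geometric convergence and the $\delta_j$ are the exact rates (theorem 6.1). If they are also distinct, all the $y_j$ are obtained (theorem 7.1).

We next ask how fast the method can be when the steps are chosen in advance and $\gamma$ is unknown. Let $r$ be continuous and nondecreasing, vanishing only at $0$. If any such choice guarantees the asymptotic factor $e^{-r(\gamma)}$ per step for all $A$ and $x^0$, then independent steps with a fixed law do so too (theorem 8.1). For concave $r$ this is possible if and only if

$$B(r)=\frac1\pi\int_0^1\frac{r(u)\,du}{u^{3/2}\sqrt{1-u}}\le2 \tag{3}$$

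(theorem 8.2). For $r(u)=\beta u$ we have $B(r)=\beta$, so (3) is the general form of the classical limit on the step. It excludes every positive multiple of $\sqrt u$, but it admits

$$r_*(u)=\frac{20\sqrt u}{(5+\log(1/u))^2}. \tag{4}$$

Finally, for concave $r$ with $B(r)<2$, we give a deterministic sequence with an error bound valid at every step (theorem 10.1).

The global bounds known to us for constant steps, and for exact line search, have exponent of order $\gamma$. Constant steps beyond the classical limit lead to oscillation.² Square-root rates are obtained by the method of Lanczos and by methods with momentum, which carry further vectors.³

For linear equations, acceleration by the choice of steps goes back to Young, and stable orderings of those steps to Lebedev and Finogenov.⁴ Steps whose reciprocals follow the arcsine law have been studied for convex quadratic and separable functions.⁵ Park, Roy, Siegel and Bhattacharya⁶ treat long steps on manifolds under a convexity hypothesis that $\mu$ does not satisfy, and they ask whether the random-step results extend to manifolds.

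The integral in (3), with its critical value, is known from the theory of fast decreasing polynomials.⁷ We claim no novelty for that potential theory. Our contribution is to show that it governs the nonlinear iteration (1) globally.

> ¹ M. R. Hestenes and W. Karush, A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix, J. Research NBS **47** (1951), theorems 5.1, 6.2, 10.1 and 11.2.
>
> ² F. Alimisis and B. Vandereycken, arXiv:2209.03480; Q. Lu, J. Diakonikolas and P. Wang, arXiv:2612.34026. The latter treats large constant steps and surveys the known bounds.
>
> ³ C. Lanczos, J. Research NBS **45**, 255 (1950); F. Alimisis, S. Vary and B. Vandereycken, arXiv:2406.18433.
>
> ⁴ D. Young, J. Math. Phys. **32** (1953); V. I. Lebedev and S. A. Finogenov, USSR Comput. Math. Math. Phys. **11** (1971); N. Agarwal, S. Goel and C. Zhang, arXiv:2103.01338.
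>
> ⁵ L. Pronzato and A. Zhigljavsky, Comput. Optim. Appl. **50** (2011); Z. Kalousek, Found. Comput. Math. **17** (2017); J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule (2024).
>
> ⁶ arXiv:2506.06160.
>
> ⁷ K. G. Ivanov and V. Totik, Fast decreasing polynomials, Constr. Approx. **6** (1990); V. Totik, Fast decreasing polynomials via potentials, J. Analyse Math. **62** (1994). Superposition of equilibrium measures, used in lemma 8.1, is also a known device; see V. S. Buyarov and E. A. Rakhmanov, Sb. Math. **190** (1999).

## II. Expansion in Characteristic Vectors

Write

$$x^i=a_1^iy_1+\dots+a_n^iy_n,\qquad Ay_j=\lambda_jy_j,\quad |y_j|=1,\quad a_j^0>0, \tag{5}$$

with $\lambda_1<\dots<\lambda_n$ and $n\ge2$. Thus $\lambda_1=\lambda_{\min}$ unless $x^0$ is orthogonal to the lowest characteristic subspace. Put

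$$u_j=\frac{\lambda_j-\lambda_1}M,\qquad m_i=\frac{\mu(x^i)-\lambda_1}M,\qquad t_i=\frac1{\beta_i},\qquad \sigma_i=t_i+m_i .$$

The $u_j$ and $m_i$ lie in $[0,1]$, with $u_1=0$ and $u_2=\gamma$.

By (1), $a_j^{i+1}=\{1+\beta_i(m_i-u_j)\}a_j^i$. Hence $a_1^i>0$, and the quotients $b_j^i=a_j^i/a_1^i$ satisfy

$$b_j^{i+1}=\Big(1-\frac{u_j}{\sigma_i}\Big)b_j^i=\frac{1-\beta_i(u_j-m_i)}{1+\beta_im_i}\,b_j^i. \tag{6}$$

Let $\theta_i$ be the angle between $x^i$ and $y_1$, and let $S_i=\sec^2\theta_i$. With the index $i$ suppressed,

$$\tan^2\theta=\sum_{j\ge2}b_j^2,\qquad mS=\sum_ju_jb_j^2,\qquad \gamma\sin^2\theta\le m\le\tan^2\theta . \tag{7}$$

## III. Choice of the Steps

Near $y_1$ the number $m_i$ is small, and the factor in (6) is close to $1-\beta_iu_j$. This suggests choosing steps for which the products of these linear factors tend to zero.

That requirement alone does not suffice. Let $A=\operatorname{diag}(0,1)$ and $M=1$, and use $\beta=1$ and $\beta=20/3$ alternately. The product of the two linear factors is $0$. Yet from $b_2^0=1$, formula (6) gives

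$$1,\ \tfrac13,\ -1,\ -\tfrac13,\ 1,\ \dots,$$

and the method fails. Theorem 5.1 will show that the same two steps succeed when a coin is tossed to choose between them. The proof needs a substitute for the monotonicity of $\mu$, which the next section supplies.

## IV. Gradient Method with Arbitrary Steps

In this section the $\beta_i$ are any positive numbers.

**Theorem 4.1.** *If $\sigma_i\ge\tau>0$ for $0\le i<k$, in particular if $\beta_i\le1/\tau$ for these $i$, then*

$$\sec^2\theta_k\le4(1+1/\tau)\sec^2\theta_0 .$$

Proof. Put $\Phi=\sum_j\tau b_j^2/(u_j+\tau)$, so that $\Phi\le S\le(1+1/\tau)\Phi$. It suffices to prove $\Phi_i\le4S_0$ for $i\le k$. We use (6), (7) and the identity

$$\frac{u(u-2\sigma)}{u+\tau}=u-(2\sigma+\tau)\frac u{u+\tau}.$$

Since $m_i\le\sigma_i$, they give

$$\Phi_{i+1}-\Phi_i=\frac\tau{\sigma_i^2}\big\{m_iS_i-(2\sigma_i+\tau)(S_i-\Phi_i)\big\}\le\frac\tau{\sigma_i}(2\Phi_i-S_i). \tag{8}$$

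If $S_i\ge2\Phi_i$, then $\Phi_{i+1}\le\Phi_i$.

Suppose instead that $S_i<2\Phi_i$. Let $S_i'$ be the sum of the $(b_j^i)^2$ with $u_j\le2\tau$. For these indices the factor in (6) has modulus at most 1, so $S_i'\le S_0$. Therefore

$$\Phi_i\le S_i'+\tfrac13(S_i-S_i')\le\tfrac23S_0+\tfrac23\Phi_i,$$

that is, $\Phi_i\le2S_0$. By (8), $\Phi_{i+1}\le2\Phi_i\le4S_0$. Induction completes the proof.

**Theorem 4.2.** *For every sequence of positive steps, $\liminf\tan\theta_i<\infty$.*

Proof. Otherwise (7) gives $\sigma_i\ge m_i\ge\gamma/2$ from some index on. Theorem 4.1, applied from that index with $\tau=\gamma/2$, shows that $\tan\theta_i$ is bounded, a contradiction.

## V. The Method of Random α

In sections V to VII the $\beta_i$ are independent copies of a variable $\beta>0$ with $E\log(1+\beta)<\infty$. The numbers $\delta_j=\exp E\log|1-\beta u_j|$ then lie in $[0,\infty)$, and $\delta_1=1$.

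**Theorem 5.1.** *If $\delta_j<1$ for $j=2,\dots,n$, then with probability one*

$$\lim x^k=Ly_1\quad(0<L<\infty),\qquad \lim\mu(x^k)=\lambda_1,\qquad \limsup|b_j^k|^{1/k}\le\delta_j .$$

Proof. We combine local stability with recurrence, as is customary for Markov chains. The recurrence comes from theorem 4.2.

If $m_i\le\kappa$, then (6) gives

$$|b_j^{i+1}|\le\big(|1-\beta_iu_j|+\kappa\beta_i\big)|b_j^i|. \tag{9}$$

By monotone convergence, $E\log(|1-\beta u_j|+\kappa\beta)$ decreases to $\log\delta_j$ as $\kappa\downarrow0$. Fix $\kappa>0$ so that these means are negative for all $j\ge2$. By the strong law of large numbers, the products of the first $k$ factors in (9) tend to zero almost surely. Hence there is a constant $K\ge1$ such that, with probability at least $\frac12$, all these products are at most $K$ and tend to zero.

If $\tan^2\theta_0\le\kappa/K^2$, then on this event (7) and induction give $m_i\le\kappa$ for all $i$, and so $\theta_i\to0$. Thus from every vector in a fixed cone about $y_1$ the probability of convergence is at least $\frac12$.

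Since $\delta_n<1$, some compact interval $[\beta',\beta'']\subset(0,2/u_n)$ has positive probability. For a step in this interval and $j\ge2$,

$$0<\frac{\gamma}{1+1/\beta'}\le\frac{u_j}{\sigma_i}\le\beta''u_n<2 .$$

Such a step therefore multiplies $\tan\theta$ by at most a fixed number less than 1. A run of these steps, whose length depends only on $Z$, carries any vector with $\tan\theta\le Z$ into the cone. Consequently there is a positive nonincreasing function $p$ with

$$P(\theta_i\to0\mid\beta_0,\dots,\beta_{k-1})\ge p(\tan\theta_k).$$

By Lévy's zero-one law, the left side tends almost surely to the indicator of the event $\theta_i\to0$. By theorem 4.2, the right side does not tend to zero. Hence $\theta_i\to0$ almost surely.

It follows that $m_i\to0$, so that for every $\kappa>0$ inequality (9) holds from some index on. The strong law, with $\kappa=1,\frac12,\frac13,\dots$, gives $\limsup|b_j^k|^{1/k}\le\delta_j$. In particular $m_i\to0$ geometrically. Also $\log(1+\beta_i)=o(i)$ almost surely, because its mean is finite. Thus $\sum\beta_im_i<\infty$, and $a_1^k=a_1^0\prod_{i<k}(1+\beta_im_i)$ has a finite positive limit $L$. This proves the theorem.

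For constant $\beta$ the hypothesis reads $\beta u_n<2$, and we recover the theorem of Hestenes and Karush.

## VI. Rate of Convergence for Random α

**Definition.** The law of $\beta$ is *regular* if

$$\sup_{|v|\le1}E\log^2|1-\beta v|<\infty. \tag{10}$$

A constant $\beta<1$ is regular. So is any law with a bounded density on a bounded interval.

**Theorem 6.1.** *Let the law be regular, and put $\delta=\max_{j\ge2}\delta_j$.*

*(1) If $\delta<1$, then with probability one*

$$|b_j^k|^{1/k}\to\delta_j,\qquad(\tan\theta_k)^{1/k}\to\delta,\qquad(\mu(x^k)-\lambda_1)^{1/k}\to\delta^2 .$$

*(2) If $\delta=1$, the probability that $\theta_k\to0$ geometrically is zero.*

*(3) If $\delta>1$, the probability that $\theta_k\to0$ is zero.*

Proof. By (10) the variables $\log|1-\beta v|$, $|v|\le1$, are almost surely finite and are uniformly integrable. Their mean $\ell(v)$ is therefore continuous in $v$.

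By (6), the increment $\log|b_j^{i+1}|-\log|b_j^i|$ is almost surely finite. Given the earlier steps, it has mean $\ell(u_j-m_i)-\ell(-m_i)$ and a uniformly bounded second moment. The strong law for martingales gives, almost surely,

$$\log|b_j^k|=\sum_{i<k}\{\ell(u_j-m_i)-\ell(-m_i)\}+o(k).$$

On the event $\theta_k\to0$ we have $m_i\to0$, and hence $|b_j^k|^{1/k}\to\delta_j$ for every $j$. The three assertions follow from this, (7) and theorem 5.1.

## VII. Extension to All Characteristic Vectors

Let $z_1^k,\dots,z_n^k$ be obtained by orthonormalizing $x^k,Ax^k,\dots,A^{n-1}x^k$. Thus $z_2^k$ is parallel to $\xi(x^k)$. For a regular law these vectors exist almost surely, since no $b_j^k$ vanishes.

**Theorem 7.1.** *Let the law be regular, and let $\delta_2,\dots,\delta_n$ be distinct and less than 1. Renumber the roots and vectors so that $1=\delta_1>\delta_2>\dots>\delta_n$. Then with probability one each $z_j^k$ tends to $y_j$ up to sign, and*

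$$\lim_{k\to\infty}\big(\sin\angle(z_j^k,y_j)\big)^{1/k}=\max\Big(\frac{\delta_j}{\delta_{j-1}},\ \frac{\delta_{j+1}}{\delta_j}\Big),$$

*where the first quotient is omitted for $j=1$ and the second for $j=n$.*

Proof. We use a triangular change of basis, as in Wilkinson's convergence proof for the QR algorithm. Suppress $k$ and put $e_j=|b_{j+1}/b_j|$, with $e_0=e_n=0$. By theorem 6.1, $e_j^{1/k}\to\delta_{j+1}/\delta_j<1$ for $1\le j<n$. With $q_s(\lambda)=\prod_{l<s}(\lambda-\lambda_l)$ define

$$w_s=\frac{q_s(A)x}{q_s(\lambda_s)a_s}=y_s+\sum_{l>s}F_{ls}y_l,\qquad F_{ls}=\frac{q_s(\lambda_l)\,b_l}{q_s(\lambda_s)\,b_s}.$$

Here $|F_{ls}|$ is a nonzero constant times $e_se_{s+1}\cdots e_{l-1}$, so $w_s\to y_s$. Orthonormalizing the $w_s$ gives the $z_s$ up to sign. With suitable signs, therefore, $z_j=\sum_{s\le j}c_sw_s$, where $c_j\to1$ and $c_s\to0$ for $s<j$.

For $l>j$ we have $(z_j,y_l)=\sum_{s\le j}c_sF_{ls}=O(e_j)$. For $l=j+1$ this sum is $(1+o(1))F_{j+1,j}$.

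For $s<j$, the relation $(z_j,w_s)=0$ reads

$$(z_j,y_s)=-\sum_{l>s}F_{ls}(z_j,y_l).$$

For $s=j-1$ the right side is $-(1+o(1))F_{j,j-1}$. For smaller $s$ it is $O(e_{j-1})$, by descending induction on $s$.

Thus $\sin\angle(z_j,y_j)$ lies eventually between two positive multiples of $\max(e_{j-1},e_j)$, and the theorem follows.

## VIII. The Attainable Rates

A *rate function* is a continuous nondecreasing function $r$ on $[0,1]$ with $r(0)=0$ and $r>0$ elsewhere. A *prescribed sequence* is a sequence of positive $\beta_i$, deterministic or random, whose joint distribution does not depend on $A$, $M$ or $x^0$. Its terms need not be independent. It *attains* $r$ if, for every $A$, $M$ and $x^0$ as above,

$$\limsup(\tan\theta_k)^{1/k}\le e^{-r(\gamma)}\quad\text{with probability one}. \tag{11}$$

**Theorem 8.1.** *For a rate function $r$ the following are equivalent.*

*(1) Some prescribed sequence attains $r$.*

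*(2) There is a variable $\beta>0$ with $E\log(1+\beta)<\infty$ and $E\log|1-\beta u|\le-r(u)$ for $0<u\le1$.*

*(3) Some sequence of independent, identically distributed steps attains $r$.*

Proof. Theorem 5.1 shows that (2) implies (3), and (3) clearly implies (1). Assume (1). We first pass from the iteration to its linearization, and then construct the law.

Take $A=\operatorname{diag}(0,\gamma)$, $M=1$, $x^0=(1,b^0)$. By Fubini's theorem we can fix one realization of the steps for which the inequality in (11) holds for almost every pair $(\gamma,b^0)\in(0,1)\times(0,\infty)$. By (6), $b^{i+1}$ is a nonconstant rational function of $b^i$. So for each $\gamma$ only countably many $b^0$ lead to a zero term. By the Borel–Cantelli lemma, almost every $\gamma$ satisfies $|t_i-\gamma|\ge i^{-2}$ for all large $i$.

For almost every $\gamma$ we may therefore assume this last inequality, and choose $b^0$ so that no $b^i$ vanishes and $\limsup|b^k|^{1/k}\le e^{-r(\gamma)}$. Then $m_i\le\gamma(b^i)^2$ tends to zero geometrically. So does $m_i/\sigma_i$, because

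$$\frac{m_i}{\sigma_i}\le\frac{\gamma(b^i)^2}{\sigma_i}=b^i(b^i-b^{i+1}).$$

For large $i$,

$$\frac{|1-\gamma/t_i|}{|1-\gamma/\sigma_i|}=\frac{\sigma_i}{t_i}\,\frac{|t_i-\gamma|}{|\sigma_i-\gamma|}\le\frac1{(1-m_i/\sigma_i)(1-i^2m_i)} .$$

The partial products of these quotients are thus bounded. Hence the polynomials $p_k(u)=\prod_{i<k}(1-\beta_iu)$ satisfy

$$\limsup k^{-1}\log|p_k(u)|\le-r(u)\quad\text{for almost every }u\in(0,1). \tag{12}$$

In particular the $p_k$ are uniformly bounded on some set $X\subset[0,1]$ of positive measure $|X|$. Remez's inequality states that $\max_{[-1,1]}|p|\le(8/|X|)^k\sup_X|p|$ for a polynomial of degree $k$. So $k^{-1}\log|p_k|$ is bounded above on $[-1,1]$, uniformly in $k$.

Let $\nu_k$ be the empirical distribution of $\beta_0,\dots,\beta_{k-1}$. The integrals $\int\log(1+\beta)\,d\nu_k=k^{-1}\log p_k(-1)$ are bounded. A subsequence of the $\nu_k$ therefore converges weakly to a probability measure $\nu$ on $[0,\infty)$, with $\int\log(1+\beta)\,d\nu<\infty$.

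Fix $0<s<u\le1$, and let $F_s(\beta)$ be the mean of $\log|1-\beta v|$ over $u-s\le v\le u$. This function is continuous and bounded below on $[0,\infty)$. Weak convergence, followed by Fatou's lemma applied to (12), gives

$$\int F_s\,d\nu\le\limsup_k\int F_s\,d\nu_k\le-r(u-s).$$

We deduce that $\int\log|1-\beta u|\,d\nu\le-r(u)$. This is trivial if the integral is $-\infty$. Otherwise $\beta u\ne1$ almost everywhere, and

$$F_s(\beta)-\log|1-\beta u|=\frac1w\int_0^w\log|1+v|\,dv,\qquad w=\frac{\beta s}{1-\beta u}.$$

The right side is bounded below by an absolute constant and tends to $0$ with $s$. Fatou's lemma gives the asserted inequality.

Finally, $\nu$ is not concentrated at $0$, since $r(u)>0$. Conditioning on $\beta>0$ preserves the inequality. This proves (2).

To decide when (2) holds we introduce, for $0<g<1$,

$$r_g(u)=\int_0^{\min(u,g)}\frac{dv}{\sqrt{(g-v)(1-v)}},\qquad h(g)=r_g(1),\qquad \psi_g(u)=\frac{1+g-2u}{1-g}. \tag{13}$$

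Differentiation of $\operatorname{arccosh}\psi_g$ shows that

$$\psi_g(u)=\cosh\{h(g)-r_g(u)\}\quad(0\le u\le g),\qquad |\psi_g(u)|\le1\quad(g\le u\le1). \tag{14}$$

**Lemma 8.1.** *Let $r$ be a concave rate function with $B(r)<\infty$, and let $r'$ be its right derivative. There is a measure $\rho$ on $(0,1)$, of total mass $B(r)/2$, such that*

$$r(u)=\int r_g(u)\,d\rho(g),\qquad \rho\big((g,1)\big)\le(1-g)\,r'(g).$$

Proof. The function $f(v)=\sqrt{1-v}\,r'(v)$ is nonincreasing and right continuous, and it tends to $0$ at $1$. So $f(v)=\chi((v,1))$ for some measure $\chi$. Give $\rho$ the density

$$\frac1\pi\int_{s>g}(s-g)^{-1/2}\,d\chi(s).$$

Since $\int_v^s\{(g-v)(s-g)\}^{-1/2}dg=\pi$, we have $\int_{g>v}(g-v)^{-1/2}d\rho(g)=f(v)$. Dividing by $\sqrt{1-v}$ and integrating gives the representation of $r$. Next,

$$\rho\big((g,1)\big)=\frac2\pi\int_{s>g}\sqrt{s-g}\,d\chi(s)\le\sqrt{1-g}\,f(g).$$

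For $g=0$ the middle expression equals $\pi^{-1}\int_0^1r'(v)\sqrt{(1-v)/v}\,dv$. This is $B(r)/2$, because $\sqrt{(1-v)/v}=\frac12\int_v^1u^{-3/2}(1-u)^{-1/2}du$.

**Theorem 8.2.** *Every rate function attained by a prescribed sequence satisfies $B(r)\le2$. Conversely, if $r$ is a concave rate function with $B(r)\le2$, there is a regular law with*

$$E\log|1-\beta u|=-\frac{2\,r(u)}{B(r)},\qquad0\le u\le1,$$

*and independent steps with this law attain $r$.*

Proof. Let $G$ be the Green function of the complement of $[0,1]$ with pole at infinity. For $s>0$ we have $G(-s)=\operatorname{arccosh}(1+2s)\le2\sqrt s$, and the harmonic measure at $-s$ is

$$d\omega(u)=\frac{\sqrt{s(1+s)}\,du}{\pi(u+s)\sqrt{u(1-u)}} .$$

For $\beta>0$ the function $\log|1-\beta w|-G(w)$ is subharmonic and bounded above off $[0,1]$, the point at infinity included. Hence

$$\int\log|1-\beta u|\,d\omega(u)\ge\log(1+\beta s)-G(-s)\ge-2\sqrt s .$$

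If $r$ is attained, we average over the law in theorem 8.1(2). The order of integration may be changed, since the integrand is at most $\log(1+\beta)$. We obtain $\int r\,d\omega\le2\sqrt s$. Dividing by $\sqrt s$ and letting $s\downarrow0$ gives $B(r)\le2$.

For the converse, draw $g$ from the probability measure $2\rho/B(r)$ of lemma 8.1. Draw $\varphi$ uniformly from $(0,\pi)$, independently of $g$, and put

$$\frac1\beta=t=\frac{1+g}2-\frac{1-g}2\cos\varphi,\qquad\text{so that}\qquad 1-\beta u=\frac{\psi_g(u)-\cos\varphi}{\psi_g(0)-\cos\varphi}.$$

The mean of $\log(2|\psi-\cos\varphi|)$ is $0$ for $|\psi|\le1$ and $\operatorname{arccosh}\psi$ for $\psi\ge1$. By (14), the mean of $\log|1-\beta u|$ for given $g$ is $-r_g(u)$. Integration over $g$ gives the stated formula, once regularity is checked.

For $|v|\le1$ we have $|t-v|\le2$ and $t-v=\frac12(1-g)(\psi_g(v)-\cos\varphi)$. The negative part of $\log|\psi-\cos\varphi|$ has a second moment bounded uniformly in real $\psi$. The tail estimate in lemma 8.1 gives $E\log^2(1-g)<\infty$. Thus $E\log^2|t-v|$ is bounded for $|v|\le1$. Since $1-\beta v=(t-v)/t$, condition (10) holds. Theorem 5.1 completes the proof.

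**Corollary.** *There is a single law such that, for every $A$, $M$ and $x^0$, with probability one, each $z_j^k$ tends up to sign to $y_j$, in the order of increasing roots, and*

$$\limsup\big(\sin\angle(z_j^k,y_j)\big)^{1/k}\le\exp\Big\{-\min_{l\ne j}|r_*(u_l)-r_*(u_j)|\Big\}.$$

*On the other hand, no prescribed sequence attains $c\sqrt u$, or even $c\sqrt u/\log(e/u)$, for any $c>0$.*

Proof. Put $w=5+\log(1/u)$. The function $r_*$ of (4) is strictly increasing, and $r_*''=20u^{-3/2}w^{-4}(6-w^2/4)<0$. From $u^{-1}(1-u)^{-1/2}\le u^{-1}+(1-u)^{-1/2}$ we get

$$B(r_*)\le\frac{20}\pi\Big(\frac15+\frac2{25}\Big)<2 .$$

Theorems 8.2 and 7.1 give the first statement. The two functions in the second statement have $B=\infty$.

## IX. Blocks of Chebyshev Steps

The preceding results are asymptotic. To bound the error after a given number of steps, we replace the random steps by ordered blocks. Fix $0<\epsilon\le1/10$ and put

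$$D=2/\epsilon,\qquad\eta=\epsilon^4/144 .$$

Let $0<g\le1-\epsilon$. From (13),

$$r_g(u)\ge\frac u{\sqrt g}\quad(u\le g),\qquad h(g)\ge2\sqrt g,\qquad r_g(u)\le\frac2{\sqrt\epsilon}\min\Big(\sqrt g,\frac u{\sqrt g}\Big). \tag{15}$$

In particular $h(g)\le D\sqrt g$. Let $N=N(g)$ be the least power of 2 with $Nh(g)\ge D$. Then

$$D\le Nh(g)<2D,\qquad1\le N\sqrt g\le D. \tag{16}$$

The *block with parameter $g$* consists of $N$ steps. Their reciprocals $t_0,\dots,t_{N-1}\in[g,1]$ are the zeros of $T_N(\psi_g(u))$, where $T_N$ is the Chebyshev polynomial. To order them, start from $T_N-\cos(\pi/2)$ and apply repeatedly the factorization

$$T_{2d}-\cos\varphi=2\{T_d-\cos(\pi-\varphi/2)\}\{T_d-\cos(\varphi/2)\},\qquad0<\varphi<\pi,$$

always listing the zeros of the first factor first. This is the reversed ordering of Lebedev and Finogenov, and the next lemma is essentially known.⁴

**Lemma 9.1.** *Put $P_k(u)=\prod_{i<k}(1-u/t_i)$. For $0\le u\le1$ and $k\le N$,*

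$$|P_k(u)|\le1,\qquad|P_N(u)|\le\exp\{-(1-\epsilon/2)Nr_g(u)\}.$$

Proof. For $k<N$, the binary expansion of $k$ expresses $P_k$ as a product of normalized first factors

$$\frac{T_d(\psi_g(u))+c}{T_d(\psi_g(0))+c},\qquad c>0 .$$

Each has modulus at most 1, since $|T_d(\psi_g(u))|\le T_d(\psi_g(0))$.

By (14), $|P_N(u)|\le\cosh Y/\cosh X$, where $X=Nh(g)$ and $Y=X-Nr_g(u)\ge0$. By convexity $\log\cosh Y\le(Y/X)\log\cosh X$. Also $\log\cosh X\ge X-\log2\ge(1-\epsilon/2)X$. These inequalities give the second bound.

In the actual iteration $t_i$ is displaced to $t_i+m_i$. We call a block *quiet* if $m_i\le\eta g$ at each of its steps. For $v>0$ put $W(v)=\sum_{u_j\ge v}b_j^2$. By (7), $m\le v+W(v)$.

**Lemma 9.2.** *During a quiet block no $|b_j|$ exceeds twice its value at the start of the block. The whole block multiplies $|b_j|$ by at most $\exp\{-(1-\epsilon)Nr_g(u_j)\}$. A block is quiet if $W(\eta g/2)\le\eta g/8$ at its start.*

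Proof. Suppose $m_i\le\eta g$ at the first $k$ steps, and put $\tilde P_k(u)=\prod_{i<k}\{1-u/(t_i+m_i)\}$.

Let $u\le g/2$. All the factors then lie in $(0,1]$. For $v\le u$ we have $t_i+m_i-v\le(1+2\eta)(t_i-v)$. The formula $-\log(1-u/t)=\int_0^u(t-v)^{-1}dv$ gives $\tilde P_k(u)\le P_k(u)^{1/(1+2\eta)}$. Both bounds follow from lemma 9.1.

Let $u>g/2$, and let $t_*$ be a zero of $P_N$ nearest to $u$. The zeros are the numbers $g+(1-g)\sin^2\{(2p-1)\pi/4N\}$, $1\le p\le N$. Two of them whose indices $p$ differ by $d$ are at distance at least $(1-g)\sin^2(d\pi/2N)\ge\epsilon d^2/N^2$. As $|t_i-u|\ge\frac12|t_i-t_*|$, we obtain

$$\sum_{t_i\ne t_*}\frac1{|t_i-u|}\le\frac{7N^2}\epsilon .$$

Put $Q=1$ if $k<N$, and $Q=\exp\{-(1-\epsilon/2)Nr_g(u)\}$ if $k=N$. Then $|P_k|\le Q$ on $[\min(u,g),1]$, an interval of length at least $\epsilon$. Markov's inequality gives $|P_k'|\le2N^2Q/\epsilon$ there. If $t_*$ is a zero of $P_k$, the same bound holds for $|P_k(u)/(u-t_*)|$, read as a derivative when $u=t_*$. Treating the factor belonging to $t_*$ separately, if it occurs, we find

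$$|\tilde P_k(u)|\le\prod_{i<k}\frac{|t_i-u|+\eta g}{t_i}\le Q\Big(1+\frac{2\eta gN^2}\epsilon\Big)e^{7\eta gN^2/\epsilon}\le Qe^{9\eta D^2/\epsilon}=Qe^{\epsilon/4}.$$

By (15) and (16), $Nr_g(u)\ge\frac12$, so $\epsilon/4\le\frac\epsilon2Nr_g(u)$. Both bounds follow again.

Finally suppose $W(\eta g/2)\le\eta g/8$ at the start. As long as the preceding $m_i$ are at most $\eta g$, we have $W(\eta g/2)\le\eta g/2$, and so the current $m_i$ is at most $\eta g$. By induction the block is quiet.

## X. A Deterministic Sequence of Steps

**Theorem 10.1.** *Let $r$ be a concave rate function with $B(r)<2$. There are a deterministic sequence $\beta_i>0$, depending only on $r$, and a constant $C$, depending only on $B(r)$, such that for all $A$, $M$, $x^0$ and $k$,*

$$\tan\theta_k\le\Big(\frac{4\sec\theta_0}{r(\gamma)}\Big)^Ce^{-k\,r(\gamma)}. \tag{17}$$

Proof. Choose $\epsilon\le1/10$ with $(1-\epsilon)(1-6\epsilon)\ge B(r)/2$, and put

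$$\tilde r(u)=\frac{r(\min(u,1-\epsilon))}{(1-\epsilon)(1-6\epsilon)} .$$

By concavity, $(1-6\epsilon)\tilde r\ge r$ and $\tilde r(1)\le B(\tilde r)\le2$. By lemma 8.1, $\tilde r=\int r_g\,d\rho$, where $\rho$ is carried by $(0,1-\epsilon]$ and has mass at most 1. Write $R=\tilde r(\gamma)$ and $s=\sec\theta_0$. The constants $C_1,C_2,\dots$ below depend only on $\epsilon$.

*The construction.* The sequence is divided into stages. The stage beginning at index $K$ has size $H=1+\lfloor\epsilon K\rfloor$ and consists of three parts.

The first part damps the components in order from the highest roots downward. A *rung* of level $0$ is the single step $\beta=1$, which we count as quiet. A rung of level $l\ge1$ is the block with $g=4^{-l}$. For $l=0,1,2,\dots$ in turn, take

$$n_l=\lfloor\epsilon^3H\,\tilde r(4^{-l})/16\rfloor$$

rungs of level $l$. Such a rung has at most $D2^l$ steps. By (15), $\sum_l2^lr_g(4^{-l})\le8/\sqrt\epsilon$ for each $g\le1-\epsilon$. So the first part has at most $\epsilon H$ steps.

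The second part imitates $\rho$. Define $g_p$ by $h(g_p)=(1-\epsilon)^ph(1-\epsilon)$, and put $\rho_p=\rho((g_p,g_{p-1}])$. For each $p\ge1$ take $\lfloor H\rho_p/N(g_p)\rfloor$ blocks with parameter $g_p$. This uses at most $H$ steps.

The third part consists of steps $\beta=1$ and brings the length of the stage to $\lfloor(1+\epsilon)H\rfloor$. These steps increase no $|b_j|$.

*Two preliminary estimates.* Every block of the stage has $N\le H$, and hence $g\ge H^{-2}$ by (16). Thus $\beta_i\le(i+1)^2$ for all $i$, and theorem 4.1 gives

$$\tan\theta_k\le2(k+1)s\qquad\text{for all }k. \tag{18}$$

For $g_p<g\le g_{p-1}$ we have $r_{g_p}\ge(1-\epsilon)r_g$. Indeed $r_{g_p}\ge r_g$ on $[0,g_p]$, while beyond $g_p$ we have $r_{g_p}=h(g_p)\ge(1-\epsilon)h(g)$. Summing over the blocks of the second part, we get

$$\sum Nr_g(\gamma)\ge(1-\epsilon)HR-\sum_p\min\{H\rho_p,N(g_p)\}\,h(g_p).$$

In the last sum the terms with $h(g_p)\le1/H$ total at most 1. There are at most $\epsilon^{-1}\log(DH)$ other terms, each less than $2D$. Hence

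$$\sum Nr_g(\gamma)\ge(1-\epsilon)HR-2D^2\log(DH). \tag{19}$$

*Long stages are quiet.* We claim that, for $C_1$ large enough, every block of the stage is quiet provided

$$HR\ge C_1\log(2Hs). \tag{20}$$

Let $Z$ be the value of $\tan\theta$ at the start of the stage. By (18), $Z\le2DHs$. Let $l_0$ be the greatest integer with $4^{-l_0}\ge\gamma$. For $l\le l_0$ we have $n_l\ge\epsilon^3HR/16-1$. So for large $C_1$, (20) implies

$$n_l\ge1,\qquad Z^2e^{-\eta n_l/8}\le\frac\eta{32H^2}\qquad(l\le l_0).$$

As level $l_0$ occurs in the stage, $4^{-l_0}\ge H^{-2}$.

Put $v_l=\eta4^{-l}/8$. A quiet rung of level $l$ increases no $|b_j|$, and it multiplies $b_j^2$ by at most $e^{-\eta/8}$ when $u_j\ge v_l$. For $l\ge1$ this follows from lemma 9.2, (15) and (16). For $l=0$ it follows from $0\le1-u_j/(1+m_i)\le1-u_j/2$.

Hence, if all rungs through a level $l\le l_0$ are quiet, then after them

$$W(v_l)\le Z^2e^{-\eta n_l/8}\le\frac\eta{32H^2}\le\frac{\eta\,4^{-l-1}}8 .$$

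Since $v_l=\eta4^{-l-1}/2$, lemma 9.2 shows that the rungs of level $l+1$ are quiet as well. By induction the displayed bound holds after level $l_0$. But $v_{l_0}<\gamma$, so at that point $\tan^2\theta\le\eta/(32H^2)$. Every remaining block has $g\ge H^{-2}$, and so each in turn is quiet. This proves the claim.

*Conclusion.* Enlarge $C_1$ so that (20) also makes the right side of (19) at least $(1-2\epsilon)HR$. By lemma 9.2, a stage of length $J$ satisfying (20) multiplies $\tan\theta$ by at most

$$e^{-(1-3\epsilon)HR}\le e^{-(1-4\epsilon)JR}.$$

Within such a stage $\tan\theta$ never exceeds twice its starting value.

Put $\Lambda=\log(4s/R)\ge\log2$. Since $\log(2Hs)\le\log(HR)+\Lambda$, condition (20) holds whenever $H\ge C_2\Lambda/R$. Let $K_*$ be the index at which the first stage of this size begins. The preceding stage, if there is one, has size $H<C_2\Lambda/R$, begins before $H/\epsilon$, and has at most $2H$ steps. Thus $(K_*+1)R\le C_3\Lambda$. By (18), $\tan\theta_k\le e^{C_4\Lambda}$ for $k\le K_*$.

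If $k>K_*$ lies in the stage beginning at $K$, then $K\ge(1-2\epsilon)k-1$ and

$$\tan\theta_k\le2e^{C_4\Lambda}e^{-(1-4\epsilon)(K-K_*)R}.$$

In both cases $\tan\theta_k\le e^{C_5\Lambda}e^{-(1-6\epsilon)kR}$. As $(1-6\epsilon)R\ge r(\gamma)$, this proves (17).

## XI. Comparison of Methods and Concluding Remarks

With $r=r_*$, theorem 10.1 gives one sequence $\beta_i$, the same for all matrices and initial vectors, for which $\tan\theta_k\le\zeta<1$ after

$$O\Big(\gamma^{-1/2}\,\log^2\frac e\gamma\ \log\frac{2\sec\theta_0}{\gamma\zeta}\Big)$$

steps. For fixed $\alpha$ the corresponding count is of order $\gamma^{-1}\log(\tan\theta_0/\zeta)$. Both methods need only the bound $M$, and they have the same cost per step.

The method of Lanczos remains faster: it has exponent of order $\sqrt\gamma$ without knowledge of $\gamma$. Theorem 8.2 shows that steps chosen in advance cannot equal this for all $\gamma$ at once. For concave exponents it says exactly how close they can come. It places no restriction on steps that depend on the current vector.

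The rates in sections V to VIII are stated for $k$th roots, whereas for constant $\beta<1$ Hestenes and Karush obtain limits of successive quotients. The finite bound (17) concerns $y_1$ only, and we have not tried to make its constant small. All the results assume exact arithmetic.

Replacing $A$ by $-A$ gives the corresponding statements for the highest characteristic vector.
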